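\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate]{label=(\roman*),wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\App}{\operatorname{App}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathbf{1}}

\title{Convergence of Dueling Deep Q-Learning on H\"older Spaces,\\ Uniformly in the Time Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

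\begin{document}
\maketitle

\begin{abstract}
We prove a convergence theorem for sampled deep Q-learning in finite-horizon stochastic control. The algorithm trains a wide dueling network by stochastic semi-gradient steps on a replay buffer filled by its own $\varepsilon$-greedy episodes. It uses weight decay and explicit loss weights, but no target network, projection or regression oracle. For uniformly elliptic diffusions with controlled drift, we obtain an oracle inequality for the learned policy that needs no Bellman completeness and whose constants do not depend on the time step $\delta$. For $\alpha$-H\"older coefficients on $\R^d$, with finitely many actions or with continuous actions entering polynomially, the loss after $n$ episodes is $\widetilde O(n^{-\alpha/(2\alpha+d+2)})+O(\delta^{\alpha/2})$. We prove a matching lower bound for all $n$ and $\delta$. The mechanism is that the expected update is a monotone operator for every choice of features. This property holds uniformly in $\delta$ if and only if the volatility is uncontrolled. With controlled volatility, we prove convergence at every fixed $\delta$.
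\end{abstract}

\noindent\textbf{Keywords:} Q-Learning Theory, Dueling Networks, Experience Replay, Stochastic Optimal Control, Minimax Rates.

\section{Introduction}

This paper proves that a sampled deep Q-learning algorithm solves continuous-time control problems with H\"older coefficients. Our starting point is \citet{qi}, who describes the regularity of the Bellman targets of a uniformly elliptic diffusion at time step $\delta$ and bounds the size of networks that represent them. That work leaves two questions. Does Q-learning converge once exploration, replay and stochastic gradient steps are included? And, since its resource bounds blow up as $\delta\to0$, does learning really need more experience in this limit?

Both questions face known obstacles. Off-policy bootstrapping can diverge even with linear function approximation \citep{baird95,tvr}. A small time step adds to the difficulty. There are $T/\delta$ stages, and an action changes $Q$ by $O(\delta)$ while each sampled target carries noise of order $\sqrt\delta$.

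We remove these obstacles together. We write $Q=V+\delta A$ with $A$ centered over the actions, and we multiply the importance-weighted loss at time $t$ by $e^{\lambda t}$. The value update then dissipates the squared increments of the error along the trajectory. If one action has little influence on the law of the next state, this dissipation controls the error passed to the advantage. The time weight controls the error that returns through the maximum.

\subsection{Main Contributions}

First, we prove that the expected update is monotone for arbitrary features and every behavior policy that explores with probability $\varepsilon$ (Theorem~\ref{thm:mono}). For drift control, one $\lambda$ works for all $\delta$. If the volatility depends on the action at even one point, no $\lambda$ works for all $\delta$ (Theorem~\ref{thm:div}).

Second, we prove a finite-sample oracle inequality for the whole algorithm, with adaptive exploration, reuse of data and stochastic updates of a finite network (Theorem~\ref{thm:main}). The network only has to approximate one near-solution of the Bellman equation. For drift control, the constants are independent of $\delta$.

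Third, we show that a randomly initialized two-layer network trained in this way is minimax optimal, up to logarithms, for drift control with H\"older coefficients (Theorems~\ref{thm:rate} and~\ref{thm:lower}). In particular, the number of episodes needed does not grow as $\delta\to0$.

Fourth, we prove convergence at each fixed $\delta$ under assumptions weaker than those of \citet{qi}. Here the volatility may be controlled, and a general compact action set is handled by discretization (Corollary~\ref{cor:general}).

Our networks operate in the kernel regime, and our constants are exponential in $\lambda T$. We make no claim about feature learning or about DQN with its usual unweighted loss.

\subsection{Literature Review}

Existing analyses of deep Q-learning idealize the training or restrict the problem. \citet{fan} study fitted Q-iteration with exact regression, under completeness and concentrability assumptions. \citet{cai} and \citet{xugu} analyze projected neural Q-learning under a condition on the behavior policy, of the type introduced by \citet{melo}, which supplies the monotonicity that we derive. \citet{zhang} include exploration and replay but assume that $Q^*$ is exactly a network. On finite state spaces, \citet{ss} prove convergence of the infinite-width dynamics for small discount factors, and for finite horizons with a separate output layer at each stage. \citet{settai} treat mean-field population dynamics under a stability condition. None of these results is uniform in a time step.

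The scaling $Q=V+\delta A$ goes back to \citet{baird94} and was developed by \citet{tallec} and \citet{jiazhou}. Centering the advantage by its mean is the dueling architecture of \citet{wang}, whose tabular form is analyzed by \citet{lee}. For diffusions, \citet{bayraktar} prove near-optimality of Q-learning after discretization, \citet{zhu} gives population-level rates with linear features, and \citet{blanchet} obtain $\delta$-uniform regret for a model-based method with parametric drift.

The closest work is \citet{mou}, to whom the insight that ellipticity yields monotonicity in drift control is due. That paper proves oracle inequalities for a method that alternates least-squares regression with proximal steps in a Sobolev norm, over convex classes and on offline data from a fixed policy. It notes that the ordinary Q-learning update may fail to converge. We show that the weighted dueling semi-gradient is itself monotone, jointly in both streams and at every $\delta$. We then carry this through adaptive data collection, replay and network training to the minimax rate.

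Several tools are borrowed. The link between TD updates and Dirichlet forms appears in \citet{ollivier} and \citet{liu}, and exponential time weights are standard in parabolic energy estimates. We use linearization of wide networks \citep{jacot}, random features \citep{rahimi}, matrix martingale bounds \citep{tropp,minsker} and a log-determinant potential \citep{abbasi}. Lemma~\ref{lem:nonlinear} is a nonlinear martingale analogue of the inequality of \citet{rudelson}, proved by Gaussian smoothing in the spirit of \citet{oliveira}.

\section{Preliminaries and Problem Formulation}

\subsection{The Stochastic Control Problem}

Let $\A\subset\R^{d_a}$ be compact. We consider weak solutions in $\R^d$ of
\[
dX_t=b(t,X_t,a_t)\,dt+\sigma(t,X_t,a_t)\,dW_t,
\qquad
J=\E\Big[\int_0^T r(t,X_t,a_t)\,dt+g(X_T)\Big],
\]
where $X_0$ has a fixed law supported in the unit ball. Let $J^*$ be the supremum of $J$ over all admissible controls. Write $\Sigma=\sigma\sigma^\top$ and $\Lc^a=\partial_t+b\cdot\nabla+\frac12\Tr(\Sigma\nabla^2)$.

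Fix $\delta=T/N\le1$ and $t_k=k\delta$. States $z=(t,x)$ include time, and $Z_k=(t_k,X_{t_k})$. A \emph{policy} $\pi$ draws $a_k$ from a kernel $\pi(\cdot|Z_k)$ and holds it on $[t_k,t_{k+1})$. Its payoff is $J(\pi)$, and $J^*_\delta=\sup_\pi J(\pi)$. Sums over $k$ run from $0$ to $N-1$.

The learner knows $g$, but not $b,\sigma,r$. It observes the states $Z_k$ and the running reward of each step, and so it knows
\[
R_k=\int_{t_k}^{t_{k+1}}r(t,X_t,a_k)\,dt+g(X_{t_{k+1}})-g(X_{t_k}).
\]
We have $J(\pi)=\E g(X_0)+\E^\pi\sum_kR_k$. We therefore work with the rewards $R_k$ and terminal value zero, and write $Q^*$ for the corresponding optimal action-value function. A generic transition is $(z,a,R,Z')$. With $z$ understood, we put $P_ah=\E[h(Z')\mid z,a]$ and $P_p=\int P_a\,p(da)$.

\subsection{Assumptions: Ellipticity and Action Influence}

H\"older spaces in $(t,x)$ refer to the parabolic size $\|(t,x)\|=|t|^{1/2}+|x|$.

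\begin{assumption}[Coefficients]\label{ass:coeff}
Let $\alpha\in(0,1)$ and $H\ge1$. The functions $b,\Sigma,r$ are continuous in $(t,x,a)$, and for each $a$ their $C^{\alpha/2,\alpha}([0,T]\times\R^d)$ norms are at most $H$. Moreover, $\Sigma\succeq I/H$ and $\|g\|_{C^{0,1}}\le H$.
\end{assumption}

Fix an exploration law $\nu$ on $\A$ and $\varepsilon\in(0,1]$. An action distribution or a policy $p$ is \emph{soft} if $p\ge\varepsilon\nu$.

\begin{assumption}[Action Influence]\label{ass:infl}
There is $B\ge1$ such that, for all $z$, $a$, soft $p$ and bounded $h$,
\[
|P_ah-P_ph|\le B\sqrt\delta\,(P_ph^2)^{1/2}.
\]
Equivalently, $\chi^2(P_a\,\|\,P_p)\le B^2\delta$.
\end{assumption}

\begin{lemma}[Two Influence Bounds]\label{lem:infl}
Grant Assumption~\ref{ass:coeff}. If $\Sigma$ does not depend on $a$, Assumption~\ref{ass:infl} holds with $B^2=(e^{4H^3\delta}-1)/\delta\le e^{4H^3}$. If $\A$ is finite and $\nu$ is uniform, it holds for any $\Sigma$ with $B^2=|\A|/(\varepsilon\delta)$.
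\end{lemma}

\begin{proof}
In the first case $|\Sigma^{-1/2}(b(\cdot,a)-b(\cdot,a'))|^2\le4H^3$. By Girsanov's theorem, $dP_a/dP_{a'}$ has second moment at most $e^{4H^3\delta}$. Thus $|P_ah-P_{a'}h|\le B\sqrt\delta(P_{a'}h^2)^{1/2}$. Integrate over $a'\sim p$ and use Jensen's inequality. In the second case $P_a\le(|\A|/\varepsilon)P_p$.
\end{proof}

\subsection{Dueling Action-Value Functions}

An \emph{action trunk} is a continuous map $\psi:\A\to\R^l$ with
\[
\int\psi\,d\nu=0,\qquad\int\psi\psi^\top d\nu=I,\qquad\sup_a|\psi(a)|^2\le K .
\]
Taking traces shows that $K\ge l\ge1$. A \emph{dueling pair} consists of a real function $V(z)$ and an $\R^l$-valued function $F(z)$, both zero at $t=T$. It defines an advantage, an action-value function and a temporal difference (TD) error:
\[
A(z,a)=\langle F(z),\psi(a)\rangle,\qquad Q=V+\delta A,\qquad
\zeta=R+\max_{a'}Q(Z',a')-Q(z,a).
\]

\begin{example}[Finite and Continuous Actions]\label{ex:trunk}
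For finite $\A$, take $\nu$ uniform and let $\psi$ be an orthonormal basis of the centered functions, with $K=|\A|$. We call this the \emph{complete trunk}. Every action-value function then comes from a dueling pair, and we write $(V^*,F^*)$ for the pair of $Q^*$. For $\A=[-1,1]^{d_a}$, one can take $\nu$ uniform and let $\psi$ list the nonconstant orthonormal polynomials up to a fixed degree.
\end{example}

\subsection{The Learning Algorithm}

Let $(V_\theta,F_\theta)$ be a dueling pair of networks with separate parameters $\theta=(\theta^V,\theta^F)$, measured as displacements from the initialization. Let $\pi_\theta$ be a measurable greedy policy for $Q_\theta$. The hyperparameters are a step size $\eta$, a weight decay $\mu$, a replay ratio $M\in\mathbb N$ and a rate $\lambda$. Start at $\theta=0$, and do the following in rounds $j=1,\dots,n$.

\begin{enumerate}
\item \textbf{Exploration.} Choose a soft policy $p_j$ as any function of the past, for example $p_j=(1-\varepsilon)\pi_\theta+\varepsilon\nu$. Run one episode. Add its $N$ transitions to the buffer, giving a transition from $z=(t,x)$ the weight
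\begin{equation}\label{eq:weight}
w=e^{\lambda t}\,\frac{d\nu}{dp_j(\cdot|z)}(a)\le e^{\lambda T}/\varepsilon .
\end{equation}
\item \textbf{Replay.} Repeat $MN$ times: draw a transition uniformly from the buffer and set
\begin{equation}\label{eq:update}
\theta\leftarrow\theta+\eta\Big[w\,\zeta_\theta\,\nabla_\theta\big(V_\theta(z)+A_\theta(z,a)\big)-\frac{\mu}{jN}\,\theta\Big].
\end{equation}
\end{enumerate}
The output $\hat\theta$ is chosen uniformly among the $nMN$ iterates at which an update was computed.

Since $\nabla Q_\theta=\nabla V_\theta+\delta\nabla A_\theta$, the first term in \eqref{eq:update} is the usual semi-gradient step for the loss $w\zeta_\theta^2/2$, with the learning rate of the advantage stream multiplied by $1/\delta$. The proofs are unchanged if \eqref{eq:update} is averaged over a minibatch.

\section{Monotonicity of the Q-Learning Update}

\subsection{The Energy Estimate}

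Consider two bounded dueling pairs $(V,F)$ and $(V^\circ,F^\circ)$, with TD errors $\zeta$ and $\zeta^\circ$. Put $u=V-V^\circ$ and $f=F-F^\circ$. A prime denotes evaluation at the next state. For a soft policy $p$ and $\kappa=1/(4B^2)$, define the test function and the local energy
\begin{equation}\label{eq:energy}
\tau(z,a)=u(z)+\kappa\langle f(z),\psi(a)\rangle,
\qquad
e(z)=\delta u^2+\delta|f|^2+P_p\big[(u'-u)^2+\delta|f'|^2\big].
\end{equation}

\begin{theorem}[Monotonicity]\label{thm:mono}
Grant Assumption~\ref{ass:infl} and let $\lambda\ge13KB^2$. For every soft policy $p$, with weights as in \eqref{eq:weight},
\[
\E^p\sum_kw_k(\zeta^\circ_k-\zeta_k)\,\tau(Z_k,a_k)\ \ge\ c_*\,\E^p\sum_ke(Z_k),
\qquad c_*=\frac1{128KB^2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

Let $\langle\theta,y\rangle_\kappa=\langle\theta^V,y^V\rangle+\kappa\langle\theta^F,y^F\rangle$, with norm $|\cdot|_\kappa$. For a model that is linear in $\theta$ with bounded features, Theorem~\ref{thm:mono} shows that the \emph{mean dynamics}
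\begin{equation}\label{eq:ode}
\dot\theta=\E^p\sum_kw_k\,\zeta_{\theta,k}\,\nabla_\theta\big(V_\theta(Z_k)+A_\theta(Z_k,a_k)\big)
\end{equation}
never increase the $|\cdot|_\kappa$-distance between two solutions. The norm is the same for all soft policies, which is what permits adaptive exploration. The constant $\kappa$ appears only in the analysis.

\subsection{Instability under Controlled Volatility}

By Lemma~\ref{lem:infl}, a single $\lambda$ serves all time steps when $\Sigma$ is independent of the action. The converse is also true.

\begin{theorem}[Divergence]\label{thm:div}
Grant Assumption~\ref{ass:coeff}, with $\A$ finite and the complete trunk. Suppose that $\Sigma(z,a)\ne\Sigma(z,a')$ for some $z,a,a'$. Take $r=g=0$, so that $Q^*=0$, and $p=\nu$. For every $\lambda$ there is a two-parameter linear dueling model with bounded continuous features such that, for all small $\delta$, the solutions of \eqref{eq:ode} grow exponentially from an open set of initial conditions.
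\end{theorem}

\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

\begin{remark}[Two Streams Are Needed]
Time weights alone do not suffice. Take two uniformly explored actions, zero rewards and $Q_\theta=\theta(T-t)(1+\ind_{\{a=a_1\}})$. For $\theta>0$, the weighted mean semi-gradient of an episode is $\frac\theta2\sum_ke^{\lambda t_k}(T-t_k)(T-t_k-6\delta)$. For every $\lambda$, this is a positive multiple of $\theta$ once $\delta$ is small.
\end{remark}

\section{Convergence Analysis}

\subsection{Main Theorem: An Oracle Inequality for the Sampled Algorithm}

We condition on the initialization. Let $\Phi(z)$ be the Jacobian of $\theta\mapsto(V_\theta(z),F_\theta(z))$ at $\theta=0$, and let $\phi(z)$ be its first row.

\begin{assumption}[Wide Network]\label{ass:net}
The networks are $C^1$ in $\theta$ and vanish at $\theta=0$. In addition:
\begin{enumerate}
\item $\|\Phi(z)\|_{\HS}\le G$ and $\E[|\phi(Z')-\phi(z)|^2\mid z,a]\le G^2\delta$ for all $z,a$.
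\item There is a set $\K$ that, under every policy, contains $Z_0,\dots,Z_N$ with probability at least $1-n^{-2}$, and
\[
\|\nabla_\theta(V_\theta,F_\theta)(z)-\Phi(z)\|_{\HS}\le\delta/n^2\qquad\text{for }z\in\K,\ |\theta|\le2\sqrt n .
\]
\end{enumerate}
\end{assumption}

Part (ii) is automatic for linear models. Appendix~\ref{app:arch} verifies both parts for two-layer networks. Using Assumption~\ref{ass:coeff}, we enlarge $G$, independently of $\delta$, so that
\begin{equation}\label{eq:rewards}
|R|\le G,\qquad\E[R^2\mid z,a]\le G^2\delta,\qquad|J(\pi)|\le G .
\end{equation}

A \emph{comparator} is a vector $\theta^\circ$, which may depend on the model and the initialization but not on the data. Let $\zeta^\circ$ be the TD error of $(V^\circ,F^\circ)=\Phi\theta^\circ$, and put
\[
\mathsf m(z,a)=\delta^{-1}\E[\zeta^\circ\mid z,a],\qquad
\mathsf v(z,a)=\delta^{-1}\operatorname{Var}(\zeta^\circ\mid z,a).
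\]
For a variance threshold $\beta\ge1$, the approximation error and the effective dimension are
\[
\App_\beta(\theta^\circ)=\sup_\pi\E^\pi\sum_k\delta\big(\mathsf m^2+\mathsf v\ind_{\{\mathsf v>\beta\}}\big)(Z_k,a_k),
\qquad
\Gamma=\E\log\det\Big(I+\frac\delta\mu\sum_{z}\Phi(z)^\top\Phi(z)\Big).
\]
The last sum runs over the starting states of the $nN$ transitions in the final buffer.

\begin{theorem}[Convergence with Exploration, Replay and Stochastic Updates]\label{thm:main}
Grant Assumptions~\ref{ass:infl} and~\ref{ass:net} and the bounds \eqref{eq:rewards}. Let $\lambda\ge13KB^2$. There is a constant $C_0$, depending only on $T,K,B,G,\varepsilon,\lambda$, with the following property. Suppose that $n\ge3$ and
\begin{equation}\label{eq:hyper}
\eta M\le1,\qquad C_0(\log^2n+\eta n)\le\mu\le\frac1{C_0\eta}.
\end{equation}
Then, for every comparator $\theta^\circ$ and every $\beta\ge1$,
\begin{equation}\label{eq:main}
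\E\big[(J^*_\delta-J(\pi_{\hat\theta}))^2\big]\le
C_0\Big\{\App_\beta(\theta^\circ)+(1+|\theta^\circ|^2)\Big(\frac{\mu\log n}n+\frac1{\eta Mn}\Big)+\frac{\beta\,\Gamma\log n}n\Big\}.
\end{equation}
For the complete trunk, the same bound holds for $\E[\operatorname{dist}(\hat\theta)^2]$, where
\[
\operatorname{dist}(\theta)=\sup_\pi\E^\pi\sum_k\delta\min\big\{1,\,|(V_\theta-V^*,F_\theta-F^*)(Z_k)|\big\}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}[Dimension-Free Rates and Replay]
Suppose that $\Phi\theta^\circ$ represents $Q^*$. Then $\App_\beta(\theta^\circ)=0$ for $\beta=C(1+|\theta^\circ|^2)$. Since $\Gamma\le nTG^2/\mu$, the choice $M=1$, $\mu=\sqrt n$, $\eta=1/(2C_0\sqrt n)$ bounds \eqref{eq:main} by $C(1+|\theta^\circ|^2)n^{-1/2}\log n$, whatever the number of parameters. More replay permits a smaller step size and less weight decay. This gives the optimal rate below.
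\end{remark}

\subsection{Optimal Rates on H\"older Spaces}

We now use the two-layer sinusoidal networks of width $m$ defined in Appendix~\ref{app:arch}. Their initialization depends only on $d$ and $\alpha$, and both layers are trained. We set
\begin{equation}\label{eq:settings}
\lambda=13KB^2,\qquad\eta=1/n,\qquad M=n,\qquad\mu=2C_0\log^2n,\qquad m\ge n^{10}\delta^{-2}.
\end{equation}
Expectations now include the initialization.

\begin{theorem}[Rate for Drift Control]\label{thm:rate}
Grant Assumption~\ref{ass:coeff}. Suppose that $\Sigma$ does not depend on $a$ and that $\|g\|_{C^{2,\alpha}}\le H$. Suppose also that, for each $z$, the function $r(z,\cdot)$ and the coordinates of $b(z,\cdot)$ lie in $\operatorname{span}\{1,\psi_1,\dots,\psi_l\}$. Use \eqref{eq:settings} with $B^2=e^{4H^3}$. Then, for all $n\ge3$ and all $\delta=T/N\le1$,
\[
\E\big[J^*-J(\pi_{\hat\theta})\big]\le C\Big(n^{-\frac{\alpha}{2\alpha+d+2}}(\log n)^{d+2}+\delta^{\alpha/2}\Big),
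\]
where $C$ depends only on $d,T,\alpha,H,K,\varepsilon$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

With the trunks of Example~\ref{ex:trunk}, the span condition is no restriction for finite $\A$. For continuous actions it covers polynomial dependence on $a$, including control-affine dynamics with quadratic action costs.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $\A=\{-1,1\}$, and let $H$ exceed a constant depending on $d$. There is $c=c(d,T,\alpha)>0$ with the following property. For all $n\ge1$, all $\delta=T/N\le1$ and every algorithm that interacts for $n$ episodes and returns a policy $\hat\pi$, some model satisfying the hypotheses of Theorem~\ref{thm:rate} has
\[
\E\big[J^*-J(\hat\pi)\big]\ge c\Big(n^{-\frac{\alpha}{2\alpha+d+2}}+\delta^{\alpha/2}\Big).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Finally, we allow controlled volatility. For $\A'\subset\A$, let $J^*_\delta(\A')$ be the best payoff of a policy with actions in $\A'$.

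\begin{corollary}[Convergence for General Elliptic Problems]\label{cor:general}
Grant only Assumption~\ref{ass:coeff}, and fix $\delta$. Run the algorithm on a finite set $\A'\subset\A$ with the complete trunk, using \eqref{eq:settings} with $B^2=|\A'|/(\varepsilon\delta)$. Then $\E J(\pi_{\hat\theta})\to J^*_\delta(\A')$ as $n\to\infty$. Moreover, $J^*_\delta(\A')\uparrow J^*_\delta$ along any increasing sequence of finite sets with dense union.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

\section{Conclusion}

A dueling parametrization and explicit loss weights turn the semi-gradient Q-learning update into a monotone operator. For drift control this structure survives the limit $\delta\to0$. It yields a convergence theorem for the sampled algorithm and the minimax rate for H\"older coefficients. For controlled volatility the algorithm still converges at each fixed step, but stability for arbitrary features cannot hold with a weight rate independent of $\delta$.

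\appendix

\section{Network Architecture}\label{app:arch}

\subsection{Parabolic Fourier Networks}

Learned Fourier features were used in Q-learning by \citet{lipathak}. We choose their initial frequencies to match the parabolic scaling. Put $D=d+2$. For $s>0$, let $\varrho_s$ be the probability density on $\R^{1+d}$ proportional to $(1+\|\xi\|)^{-D-2s}$, where $\|\xi\|=|\xi_t|^{1/2}+|\xi_x|$. A \emph{Fourier network of order $s$} is
\[
\mathcal N(z)=\frac1{\sqrt m}\sum_{i=1}^m\big(c_i\cos(\xi_i\cdot z)+c_i'\sin(\xi_i\cdot z)\big).
\]
It is initialized with $c_i=c_i'=0$ and independent $\xi_i\sim\varrho_s$, and all of $c_i,c_i',\xi_i$ are trained. We take $V_\theta(t,x)=\mathcal N(t,x)-\mathcal N(T,x)$ with a network of order $2+\alpha$. For $t<T$, the coordinates of $F_\theta$ are independent networks of order $\alpha$.

\subsection{Linearization, Effective Dimension and Approximation}

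Grant Assumption~\ref{ass:coeff}, and set
\[
h=n^{-1/(D+2\alpha)},\qquad\rho=C\sqrt{\log n},\qquad\K=[0,T]\times[-\rho,\rho]^d .
\]
Thus $h^{-D}=nh^{2\alpha}\le n$. By the exponential martingale inequality, we can choose $C$ so that, under every control, the path $(t,X_t)$ leaves $\K$ with probability at most $n^{-6}$.

\begin{lemma}[Properties of the Network]\label{lem:net}
Let $n$ be large, $\mu\ge1$ and $m\ge n^{10}\delta^{-2}$. The following statements hold with constants independent of $n,m,\delta$.
\begin{enumerate}
\item With probability at least $1-C/n$ over the initialization, Assumption~\ref{ass:net} holds with $G\le C$.
\item $\E\Gamma\le Ch^{-D}(\log n)^{3d/2+2}$.
\item Let $V^\dagger\in C^{1+\alpha/2,2+\alpha}$ and $F^\dagger\in C^{\alpha/2,\alpha}$ on $[0,T]\times\R^d$, with $V^\dagger(T,\cdot)=0$. There is a comparator with $\E|\theta^\circ|^2\le C\rho^dh^{-D}$ such that, with probability at least $1-C/n$, the following functions are bounded by $Ch^\alpha$ on $\K$ and by $Cn^2$ everywhere: $V^\circ-V^\dagger$, its derivatives $\partial_t,\nabla,\nabla^2$, and $F^\circ-F^\dagger$ for $t<T$. Here $C$ also depends on the norms of $V^\dagger$ and $F^\dagger$.
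\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \textbf{Linearization.} At initialization the derivatives in $\xi_i$ vanish, so $\|\Phi\|_{\HS}^2\le4+l$. We have $|e^{\mathrm i\xi_t\delta}-1|^2\le2|\xi_t|\delta$, and one step of $X$ has second moment at most $C\delta$. Hence
\[
\E\big[|\phi(Z')-\phi(z)|^2\mid z,a\big]\le C\delta\,m^{-1}\textstyle\sum_i\|\xi_i\|^2 .
\]
Under $\varrho_{2+\alpha}$ the variable $\|\xi\|$ has a finite fourth moment. By Chebyshev's inequality, the average on the right is at most $C$ with probability at least $1-C/m$. Direct differentiation shows that the Jacobian at $\theta$ differs from $\Phi(z)$ by at most $C(1+|x|)|\theta|/\sqrt m$. This is at most $\delta/n^2$ for $z\in\K$ and $|\theta|\le2\sqrt n$.

\item \textbf{Effective dimension.} Cover $\K$ by $C\rho^dh^{-D}$ cells of duration $h^2$ and side $h$. Define $\widetilde\Phi$ to be zero outside $\K$. On each cell, obtain $\widetilde\Phi$ from $\Phi$ by deleting the neurons with $\|\xi_i\|>1/h$ and replacing the other sinusoids by Taylor polynomials of degree $\lceil C\log n\rceil$. Their phases vary by $O(1)$ on a cell, so the Taylor error is at most $1/n$.

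The rows of $\widetilde\Phi$ lie in a fixed subspace of dimension $q\le C\rho^dh^{-D}(\log n)^{d+1}$. Hence the eigenvalues of $\delta\sum_z\Phi^\top\Phi$ beyond the $q$ largest sum to at most $\delta\sum_z\|\Phi-\widetilde\Phi\|_{\HS}^2$. The expected fraction of deleted neurons is at most $Ch^{2\alpha}$. Therefore
\[
\E\Gamma\le q\log(1+Cn)+Cn\,(h^{2\alpha}+n^{-2}),
\]
which gives the claim.

\item \textbf{Approximation.} Let $f$ be $V^\dagger$ with $s=2+\alpha$, or a coordinate of $F^\dagger$ with $s=\alpha$. Extend it in time by higher-order reflection and cut it off outside $\K$. We obtain a function on $\R^{1+d}$ with bounded $C^{s/2,s}$ norm and support of volume at most $C\rho^d$.

Choose an even Schwartz kernel $k$ with $0\le\hat k\le1$, $\hat k=1$ near zero and $\hat k(\xi)=0$ for $\|\xi\|\ge1$. Let $f_h$ be the convolution of $f$ with $h^{-D}k(t/h^2,x/h)$. Then $f_h-f=O(h^\alpha)$. For $s=2+\alpha$, the same holds after applying $\partial_t$, $\nabla$ or $\nabla^2$.

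For an increment $y$, the parabolic Taylor remainder of $f$ is bounded by $C\|y\|^s$. As a function of the base point, it is supported on a set of volume at most $C\rho^d$. All higher moments of $k$ vanish, so Minkowski's inequality gives $\|f-f_{h'}\|_{L^2}^2\le C\rho^d(h')^{2s}$ for every $h'\le1$. By Plancherel's theorem, $\int_{\|\xi\|\ge2^j}|\hat f|^2\le C\rho^d2^{-2js}$. Summing over dyadic shells up to $1/h$ gives
\[
\int|\hat f_h|^2/\varrho_s\le C\rho^dh^{-D}.
\]

Fourier inversion now gives $f_h(z)=\E_{\xi\sim\varrho_s}\operatorname{Re}(c(\xi)e^{\mathrm i\xi\cdot z})$. Here $c$ vanishes for $\|\xi\|>1/h$, and $\E|c(\xi)|^2\le C\rho^dh^{-D}$. Define $\theta^\circ$ by leaving the frequencies unchanged and setting $c_i-\mathrm ic_i'=c(\xi_i)/\sqrt m$. This gives the bound on $\E|\theta^\circ|^2$.

The resulting network $\mathcal N^\circ$ is an average of $m$ independent terms with mean $f_h$. Each derivative costs at most a factor $h^{-2}$. By Sobolev embedding,
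\[
\E\|\mathcal N^\circ-f_h\|^2_{C^2(\K)}\le C\,\E\|\mathcal N^\circ-f_h\|^2_{H^{d+3}(\K)}
\le\frac{C\rho^{2d}h^{-4(d+3)-D}}m\le\frac{C\rho^{2d}}{n^3},
\]
where we used $4(d+3)+D\le7D$. Since $h^{2\alpha}\ge1/n$, Markov's inequality gives the bounds on $\K$. Subtracting the value at time $T$ preserves them, because $V^\dagger(T,\cdot)=0$. Finally, $|\theta^\circ|\le n$ with probability at least $1-C/n$. On that event $\mathcal N^\circ$ and its derivatives $\partial_t,\nabla,\nabla^2$ are everywhere at most $C|\theta^\circ|h^{-2}\le Cn^2$.\qedhere
\end{enumerate}
\end{proof}

\section{Detailed Proofs of Monotonicity and Divergence}

\subsection{Proof of Theorem~\ref{thm:mono} (Monotonicity)}\label{app:mono}

Let $v=\max_aQ-\max_aQ^\circ$. Then $v=u+\delta\omega$, where
\[
\omega=\max_a\langle F^\circ+f,\psi(a)\rangle-\max_a\langle F^\circ,\psi(a)\rangle .
\]
This is a $\sqrt K$-Lipschitz function of $f$ that vanishes at $f=0$. Put $q=1+4B^2\delta$ and
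\[
U(z)=e^{\lambda(t-\delta)}\Big(\frac q2v(z)^2+\frac{\kappa\delta}8|f(z)|^2\Big),
\qquad
\mathcal D=w(\zeta^\circ-\zeta)\tau(z,a)+U(Z')-U(z).
\]
We prove the one-step inequality
\begin{equation}\label{eq:onestep}
\E^p[\mathcal D\mid z]\ge c_*e(z).
\end{equation}
Since $U\ge0$ and $U(Z_N)=0$, every episode satisfies
\begin{equation}\label{eq:telescope}
\sum_kw_k(\zeta_k^\circ-\zeta_k)\tau(Z_k,a_k)\ge\sum_k\mathcal D_k .
\end{equation}
So \eqref{eq:onestep} implies the theorem.

\begin{enumerate}
\item \textbf{The effect of the action.} Write $f_a=\langle f,\psi(a)\rangle$, so that $\zeta^\circ-\zeta=u+\delta f_a-v'$. Let $\bar v$ and $\varsigma^2$ be the mean and variance of $v'$ under $P_p$. Assumption~\ref{ass:infl}, applied to $v-\bar v$, gives $|P_av-\bar v|\le B\sqrt\delta\,\varsigma$. The weight $w$ changes the action law to $\nu$, under which $f_a$ has mean zero and second moment $|f|^2$. Therefore
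\begin{align*}
e^{-\lambda t}\,\E^p[w(\zeta^\circ-\zeta)\tau\mid z]
&=\int(u+\delta f_a-P_av)(u+\kappa f_a)\,\nu(da)\\
&\ge u^2-u\bar v+\kappa\delta|f|^2-B\sqrt\delta\,\varsigma\,(|u|+\kappa|f|).
\end{align*}
By Young's inequality and $2B^2\kappa=1/2$,
\[
B\sqrt\delta\,\varsigma|u|\le\frac q8\varsigma^2+\frac{2B^2\delta}qu^2,
\qquad
B\sqrt\delta\,\varsigma\kappa|f|\le\frac q8\varsigma^2+\frac{\kappa\delta}2|f|^2 .
\]
Add $\frac q2P_p[v'^2]=\frac q2(\bar v^2+\varsigma^2)$ and complete the square in $\bar v$. The remaining coefficient of $u^2$ is $1-(1+4B^2\delta)/(2q)=1/2$. Thus
\begin{equation}\label{eq:square}
e^{-\lambda t}\,\E^p[w(\zeta^\circ-\zeta)\tau\mid z]+\frac q2P_p[v'^2]
\ge\frac14P_p\big[(v'-u/q)^2\big]+\frac12u^2+\frac{\kappa\delta}2|f|^2 .
\end{equation}

\item \textbf{The effect of the maximum.} Let $s=8KB^2\delta=2K\delta/\kappa$. Then
\[
v^2\le(1+s)\big(u^2+\delta^2K|f|^2/s\big)=(1+s)\big(u^2+\kappa\delta|f|^2/2\big).
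\]
The choice of $\lambda$ gives $e^{\lambda\delta}\ge q(1+s)(1+\delta)$. Since $\delta\le1$,
\[
e^{-\lambda t}U(z)\le\Big(\frac12-\frac\delta4\Big)u^2+\frac{3\kappa\delta}8|f|^2 .
\]
Combining this with \eqref{eq:square} yields
\begin{equation}\label{eq:diss}
e^{-\lambda t}\,\E^p[\mathcal D\mid z]\ge\frac14P_p\big[(v'-u/q)^2\big]+\frac\delta4u^2+\frac{\kappa\delta}8\big(|f|^2+P_p[|f'|^2]\big).
\end{equation}

\item \textbf{Comparison with the energy.} We have $u'-u=(v'-u/q)-\delta\omega'-(1-1/q)u$ and $(1-1/q)^2\le4B^2\delta$. Hence
\[
e(z)\le3P_p\big[(v'-u/q)^2\big]+13B^2\delta u^2+\delta|f|^2+4K\delta P_p[|f'|^2].
\]
Multiplied by $c_*=\kappa/(32K)$, this is at most the right side of \eqref{eq:diss}. This proves \eqref{eq:onestep}.\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:div} (Divergence)}\label{app:div}

Let $\bar\Lc=\int\Lc^a\,\nu(da)$. Under $p=\nu$, the increments of the state have the mean and covariance of the averaged coefficients up to $o(\delta)$, and fourth moments $O(\delta^2)$. The chain therefore converges weakly to the diffusion $\bar X$ generated by $\bar\Lc$ \citep[Section~11.2]{sv}. This diffusion is uniformly elliptic with H\"older coefficients, so it has a positive density at positive times. Write $\langle\!\langle h\rangle\!\rangle=\E\int_0^Te^{\lambda t}h(t,\bar X_t)\,dt$.

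\begin{enumerate}
\item \textbf{An unstable feature.} Choose a vector $\xi$ and a nonzero $0\le\chi\in C_c^\infty((0,T)\times\R^d)$ such that
\[
\Sigma_+=\max_a\xi^\top\Sigma(\cdot,a)\xi\qquad\text{and}\qquad\Sigma_-=\min_a\xi^\top\Sigma(\cdot,a)\xi
\]
differ by at least a positive constant on the support of $\chi$. For $s\in(0,1)$ and large $L$, let $\phi=\chi\,(1+s\cos(L\,\xi\cdot x))$. Writing $\cos_\pm$ for the positive and negative parts of this cosine, we get
\[
L^{-2}\max_a\Lc^a\phi=\frac{s\chi}2\,(\Sigma_+\cos_--\Sigma_-\cos_+)+O(1/L).
\]
Over one period, $\cos_\pm$ has mean $1/\pi$ and $\cos_\pm^2$ has mean $1/4$. Since $\bar X$ has a density,
\[
\lim_{L\to\infty}L^{-2}\big\langle\!\big\langle\phi\max_a\Lc^a\phi\big\rangle\!\big\rangle
=\frac s2\Big\langle\!\Big\langle\chi^2\Big(\frac{\Sigma_+-\Sigma_-}\pi-\frac{s(\Sigma_++\Sigma_-)}4\Big)\Big\rangle\!\Big\rangle .
\]
This is positive for small $s$. Fix $s$ and then $L$ so that $\langle\!\langle\phi\max_a\Lc^a\phi\rangle\!\rangle>0$ and $\Psi(z,a)=(\Lc^a-\bar\Lc)\phi(z)$ is not identically zero on $\{\phi>0\}$.

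\item \textbf{The mean dynamics.} Take $V_\theta=\theta_1\phi$ and $A_\theta=\theta_2\Psi$. This is a dueling model because $\Psi$ is centered in $a$. On $\{\theta_2\ge0\}$, equation \eqref{eq:ode} is linear. By It\^o's formula, $P_a\phi-\phi=\delta\Lc^a\phi+o(\delta)$ uniformly. So, as $\delta\to0$, its matrix converges to
\[
\begin{pmatrix}\langle\!\langle\phi\bar\Lc\phi\rangle\!\rangle&\langle\!\langle\phi\max_a\Psi\rangle\!\rangle\\ \gamma&-\gamma\end{pmatrix},
\qquad\gamma=\Big\langle\!\Big\langle\int\Psi^2d\nu\Big\rangle\!\Big\rangle>0 .
\]
The off-diagonal entries are positive, and the determinant is $-\gamma\langle\!\langle\phi\max_a\Lc^a\phi\rangle\!\rangle<0$. Both properties persist for small $\delta$. The positive quadrant is then invariant, and the largest eigenvalue is positive and has a positive left eigenvector. Every solution starting in the open quadrant grows exponentially.\qed
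\end{enumerate}

\section{Appendix for Convergence Analysis}

\subsection{Two Concentration Lemmas}

Replay makes the iterates depend on the stored transitions, so we need estimates that are uniform in the parameter. Their constants must not depend on the number of parameters. In both lemmas, $(\mathcal F_s)$ is a filtration, objects with index $s$ are $\mathcal F_{s+1}$-measurable, and $\E_s=\E[\,\cdot\mid\mathcal F_s]$.

\begin{lemma}[Matrix Concentration]\label{lem:matrix}
Let $H_1,\dots,H_S$ be symmetric matrices of operator norm at most $1$, and let $\ell\ge2$. Outside an event of probability $2e^{-\ell}\sum_s\E\|H_s\|_{\HS}^2$, for all $t\le S$,
\[
\sum_{s\le t}(\E_sH_s-H_s)\preceq\sum_{s\le t}\E_sH_s^2+\ell I .
\]
\end{lemma}

\begin{proof}
We follow \citet{tropp} and \citet{minsker}. Put $Y_t=\sum_{s\le t}(\E_sH_s-H_s-\E_sH_s^2)$. Lieb's concavity theorem gives $\E\Tr e^{Y+X}\le\Tr e^{Y+\log\E e^X}$ for fixed symmetric $Y$ and random symmetric $X$. Since $\log\E_se^{-H_s}\preceq-\E_sH_s+\E_sH_s^2$, the process $\Tr e^{Y_t}$ is a supermartingale. Let $Y$ be the value of $Y_t$ when its largest eigenvalue first reaches $\ell$, or at time $S$ if this never happens. Then
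\[
\E\Tr(e^Y-I-Y)\le-\E\Tr Y\le\sum_s\E\|H_s\|_{\HS}^2 .
\]
The trace on the left is nonnegative. It is at least $e^\ell-1-\ell\ge e^\ell/2$ if the level $\ell$ is reached.
\end{proof}

The maximum in the TD error is nonlinear and needs a different argument.

\begin{lemma}[Nonlinear Concentration]\label{lem:nonlinear}
For $s\le S$, let $Y_s$ be random matrices with $\|Y_s\|_{\HS}\le1$. Let $h_s$ be random functions with $h_s(0)=0$ and $|h_s(x)-h_s(x')|\le(|x|+|x'|)|x-x'|$. Let $\gamma\in(0,1)$ and $L\ge\max(S,8)$. With probability at least $1-1/L$, for all $t\le S$ and $|y|\le L$,
\[
\sum_{s\le t}\big(\E_sh_s(Y_sy)-h_s(Y_sy)\big)\le\gamma\sum_{s\le t}\E_s|Y_sy|^2+C\gamma^{-3}(\log L)^2(1+|y|^2),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item \textbf{Dyadic pieces.} Take a Lipschitz function $0\le\chi\le1$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x>0$. For dyadic $\rho$ put $h_s^\rho(x)=h_s(x)\chi(|x|/\rho)$. This function is bounded by $4\rho^2$, is $C\rho$-Lipschitz, and vanishes unless $\rho/2\le|x|\le2\rho$. The pieces with $\rho<1/L$ contribute at most $8S/L^2\le1$ in total. Those with $\rho>2|y|$ vanish at $Y_sy$. There are at most $L$ dyadic scales in $[1/L,2L]$.

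\item \textbf{One scale.} Fix $\rho\in[1/L,2L]$. Set $\vartheta=\gamma/(4\rho^2)$, $\varsigma=\gamma\rho/(4+4\sqrt{2\log L})$ and
\[
\Xi_t(y)=\sum_{s\le t}\Big(\E_sh_s^\rho(Y_sy)-h_s^\rho(Y_sy)-\vartheta\,\E_s\big[h_s^\rho(Y_sy)^2\big]\Big).
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, each $e^{\vartheta\Xi_t(y)}$ is a supermartingale. So is its average over $y\sim N(0,\varsigma^2I)$. By Ville's inequality, this average stays below $L^2$ with probability at least $1-L^{-2}$. Let $\mathsf g$ be a standard Gaussian vector. On that event, the variational formula for relative entropy gives, for all $t$ and $y$,
\begin{equation}\label{eq:pac}
\E_{\mathsf g}\Xi_t(y+\varsigma\mathsf g)\le\frac1\vartheta\Big(\frac{|y|^2}{2\varsigma^2}+2\log L\Big)\le C\gamma^{-3}(\log L)(|y|^2+\rho^2).
\end{equation}

\item \textbf{Removing the smoothing.} Gaussian concentration and $\|Y_s\|_{\HS}\le1$ give $\Pbb_{\mathsf g}(\varsigma|Y_s\mathsf g|>\gamma\rho/4)\le1/L$. The support and Lipschitz properties then imply, for every $x$,
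\[
\E_{\mathsf g}\Big[|h_s^\rho(x+\varsigma Y_s\mathsf g)-h_s^\rho(x)|+\vartheta\,h_s^\rho(x+\varsigma Y_s\mathsf g)^2\Big]
\le C\gamma\rho^2\ind_{\{\rho/4\le|x|\le3\rho\}}+\frac{C\rho^2}L .
\]
Take a union bound over the scales. Insert the last display into \eqref{eq:pac} and sum over $1/L\le\rho\le2|y|$. As $\sum_\rho\rho^2\ind_{\{\rho/4\le|x|\le3\rho\}}\le C|x|^2$, we obtain
\[
\sum_{s\le t}\big(\E_sh_s(Y_sy)-h_s(Y_sy)\big)\le C_1\gamma\sum_{s\le t}\big(|Y_sy|^2+\E_s|Y_sy|^2\big)+C\gamma^{-3}(\log L)^2(1+|y|^2).
\]
For $2C_1\gamma\le1$, apply this bound to the functions $(h_s(x)-2C_1\gamma|x|^2)/2$, which satisfy the same hypotheses. The terms $|Y_sy|^2$ cancel and leave $4C_1\gamma\sum_s\E_s|Y_sy|^2$. Rescaling $\gamma$ completes the proof.\qedhere
\end{enumerate}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Convergence of the Sampled Algorithm)}\label{app:main}

Constants $c,C$ depend only on $T,K,B,G,\varepsilon,\lambda$. Let $\mathcal B$ denote the expression in braces in \eqref{eq:main}, and note that $\mathcal B\ge1/n$. We may assume $|\theta^\circ|^2\le n$, since otherwise the bounds are trivial.

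Number the transitions chronologically by $s=1,\dots,nN$. Let $\mathcal F_s$ contain everything known just before the action $a_s$ is drawn, including $Z_s$. Write $y=\theta-\theta^\circ$ and $(u,f)=\Phi y$. Let $\zeta^{\mathrm{lin}}_s$ be the TD error of the linear model $\Phi\theta$. Define $\tau_s$, $e_s$ and $\mathcal D_s$ for the pairs $\Phi\theta$ and $\Phi\theta^\circ$, using the policy in force at transition $s$. Put
\[
\En_j(y)=\sum_{s\le jN}e_s .
\]

\begin{enumerate}
\item \textbf{Monotonicity on the buffer.} We claim that, with probability at least $1-C/n$, for all $j\le n$ and $|y|\le3\sqrt n$,
\begin{equation}\label{eq:emp}
\sum_{s\le jN}w_s(\zeta_s^\circ-\zeta_s^{\mathrm{lin}})\tau_s\ge\frac{c_*}2\En_j(y)-C(\log n)^2(1+|y|^2).
\end{equation}
By \eqref{eq:onestep} and \eqref{eq:telescope}, it suffices to bound $\sum_s(\E_s\mathcal D_s-\mathcal D_s)$. Substituting $v=u+\delta\omega$ into the definition of $\mathcal D_s$, and using $1-e^{-\lambda\delta}\le\lambda\delta$, gives
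\begin{equation}\label{eq:split}
\mathcal D_s=\Big(\frac q2e^{\lambda t}(u+u')-w_s\tau_s\Big)(u'-u)+\delta\,h_s(u,f,u',f').
\end{equation}
Here $h_s$ is a sum of boundedly many products of two $C$-Lipschitz functions that vanish at the origin.

The first term in \eqref{eq:split} has the form $\langle\mathsf a_s,y\rangle\langle\mathsf b_s,y\rangle$, where $\mathsf b_s=\phi(Z_s')-\phi(Z_s)$. These vectors satisfy
\[
|\mathsf a_s|,|\mathsf b_s|\le C,\qquad\E_s|\mathsf b_s|^2\le G^2\delta,\qquad|\langle\mathsf a_s,y\rangle|\le C(|u|+|f|+|u'-u|).
\]
Let $H_s=\frac\gamma2(\mathsf a_s\mathsf b_s^\top+\mathsf b_s\mathsf a_s^\top)$ for a small constant $\gamma$. Since $u$ and $f$ are $\mathcal F_s$-measurable,
\[
\E_s|H_sy|^2\le C\gamma^2e_s,\qquad\sum_s\E\|H_s\|_{\HS}^2\le Cn .
\]
By Lemma~\ref{lem:matrix} with $\ell=2\log n$, the deviation of this term is at most $C\gamma\En_j(y)+2\gamma^{-1}(\log n)|y|^2$.

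For the second term, apply Lemma~\ref{lem:nonlinear}, after rescaling by constants, with $Y_sy=(u,f,u',f')$ and $L=3nN$. We have $\delta\,\E_s|Y_sy|^2\le Ce_s$. Moreover, $\delta(\log L)^2\le C(\log n)^2$ because $N=T/\delta$. So this deviation is at most $C\gamma\En_j(y)+C\gamma^{-3}(\log n)^2(1+|y|^2)$. A small $\gamma$ gives \eqref{eq:emp}.

We use Lemma~\ref{lem:matrix} twice more. Applied to the scalars $-c(R_s^2+|\mathsf b_s|^2)$, it gives
\begin{equation}\label{eq:qv}
\sum_{s\le jN}(R_s^2+|\mathsf b_s|^2)\le Cn .
\end{equation}
Applied episode by episode to the matrices $c\sum_k\delta\,\Phi(Z_k)^\top\Phi(Z_k)\preceq I/2$, it gives, for all $y$,
\begin{equation}\label{eq:pop}
\sum_{i\le j}\E^{p_i}\sum_k\delta|\Phi(Z_k)y|^2\le2\En_j(y)+C(\log n)|y|^2 .
\end{equation}
Let $\mathcal G_j$ be the event that \eqref{eq:emp}, \eqref{eq:qv} and \eqref{eq:pop} hold up to index $j$ and that the first $j$ episodes lie in $\K$. It is determined before the updates of round $j$, and $\Pbb(\mathcal G_n)\ge1-C/n$.

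\item \textbf{The comparator's TD error.} We claim that there are variables $\mathcal R_j\ge0$, determined before the updates of round $j$, such that for all $y$,
\begin{equation}\label{eq:noise}
\sum_{s\le jN}w_s\zeta_s^\circ\tau_s\le\frac{c_*}4\En_j(y)+\frac{\kappa\mu}8|y|^2+\mathcal R_j,
\qquad
\E\mathcal R_j\le C\big(j\App_\beta(\theta^\circ)+\beta\Gamma\big).
\end{equation}
Write $\tau_s=\langle\mathsf t_s,y\rangle$, and note that $\mathsf t_s\mathsf t_s^\top\preceq C\Phi(Z_s)^\top\Phi(Z_s)$. Split $\zeta_s^\circ$ into three parts:
\[
\zeta_s^\circ=\delta\mathsf m_s+(\zeta_s^\circ-\delta\mathsf m_s)\ind_{\{\mathsf v_s>\beta\}}+(\zeta_s^\circ-\delta\mathsf m_s)\ind_{\{\mathsf v_s\le\beta\}} .
\]
By Young's inequality, the first part contributes at most $\gamma\En_j(y)+C\gamma^{-1}\sum_{s\le jN}\delta\mathsf m_s^2$. The last sum has expectation at most $j\App_\beta(\theta^\circ)$.

The other two parts contribute $\langle S'_{jN},y\rangle$ and $\langle S_{jN},y\rangle$, where $S'$ and $S$ are vector martingales. Orthogonality of increments gives $\E|S'_{jN}|^2\le Cj\App_\beta(\theta^\circ)$, and $\langle S',y\rangle\le\gamma|y|^2+|S'|^2/\gamma$.

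For $S$, let $\Lambda_t=\mu I+\delta\sum_{s\le t}\Phi(Z_s)^\top\Phi(Z_s)$, which is $\mathcal F_t$-measurable. The conditional covariance of $S_t-S_{t-1}$ is at most $C\beta(\Lambda_t-\Lambda_{t-1})$. Hence
\[
\E_t\big[S_t^\top\Lambda_t^{-1}S_t\big]-S_{t-1}^\top\Lambda_{t-1}^{-1}S_{t-1}
\le C\beta\Tr(I-\Lambda_t^{-1}\Lambda_{t-1})\le C\beta\log\frac{\det\Lambda_t}{\det\Lambda_{t-1}} .
\]
Summing gives $\E[S_t^\top\Lambda_t^{-1}S_t]\le C\beta\Gamma$. At $t=jN$ we also have
\[
\langle S_t,y\rangle\le\gamma\big(\mu|y|^2+\En_j(y)\big)+S_t^\top\Lambda_t^{-1}S_t/\gamma .
\]
A small $\gamma$ proves \eqref{eq:noise}.

\item \textbf{One stochastic update.} Suppose that $\mathcal G_j$ holds and $|\theta|\le2\sqrt n$, so that $|y|\le3\sqrt n$. Let $\mathsf d$ be the bracket in \eqref{eq:update}, and let $\E'$ average over the draw from the buffer.

By Assumption~\ref{ass:net}(ii), each stored transition has $|\zeta_\theta-\zeta^{\mathrm{lin}}|\le C\delta n^{-3/2}$. Also $|\zeta^{\mathrm{lin}}|\le C\sqrt n$. Replacing the network by its linearization therefore changes $\mathsf d$ by at most $C\delta n^{-3/2}$. Since $jN\le nT/\delta$,
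\[
jN\,\E'\langle\mathsf d,y\rangle_\kappa\le\sum_{s\le jN}w_s\zeta_s^{\mathrm{lin}}\tau_s-\mu\langle\theta,y\rangle_\kappa+C .
\]
We bound the sum by \eqref{eq:emp} and \eqref{eq:noise}, and use $\langle\theta,y\rangle_\kappa\ge\frac\kappa2|y|^2-\frac12|\theta^\circ|^2$. For the second moment, \eqref{eq:qv} and \eqref{eq:hyper} give
\[
\eta\,jN\,\E'|\mathsf d|^2\le C\eta(n+\mu^2)(1+|\theta|^2)\le\frac{C\mu}{C_0}\big(1+|\theta^\circ|^2+|y|^2\big).
\]
If $C_0$ is large, the weight decay absorbs all positive multiples of $|y|^2$. We obtain
\begin{equation}\label{eq:drift}
\E'|y+\eta\mathsf d|_\kappa^2-|y|_\kappa^2\le\frac{2\eta}{jN}\Big(-c\big(\En_j(y)+\mu|y|^2\big)+\mathcal R_j+C\mu(1+|\theta^\circ|^2)\Big).
\end{equation}

\item \textbf{Summation.} For the analysis only, stop at the first iterate with $|\theta|>2\sqrt n$, or before the updates of the first round $j$ in which $\mathcal G_j$ fails. Let $y_{\mathrm{end}}$ be the value of $y$ at that time, or at the end of training if there is no stop. Round $j$ has $MN$ updates, and $\sum_{j\le n}1/j\le2\log n$. So summing \eqref{eq:drift} gives
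\[
\E|y_{\mathrm{end}}|_\kappa^2+\frac{2c\eta}N\,\E\sum_{\text{before the stop}}\frac{\En_j(y)+\mu|y|^2}j\le C\eta Mn\,\mathcal B .
\]
Leaving the ball forces $|y_{\mathrm{end}}|^2\ge n$. Since $\eta M\le1$, a stop occurs with probability at most $C\mathcal B+C/n\le C\mathcal B$. Let $\hat\jmath$ be the round of $\hat\theta$, and let $\hat y=\hat\theta-\theta^\circ$. Then
\begin{equation}\label{eq:avg}
\E\big[\Delta^2\ind_{\{\text{no stop}\}}\big]\le C\mathcal B,
\qquad\text{where }\Delta^2=\frac{\En_{\hat\jmath}(\hat y)+\mu|\hat y|^2}{\hat\jmath}.
\end{equation}

\item \textbf{From energy to performance.} Assumption~\ref{ass:infl} implies that the law of $(Z_0,\dots,Z_N)$ under any policy $\pi$ has a density with respect to its law under any soft policy $p$. The second moment of this density is at most $(1+B^2\delta)^N\le e^{B^2T}$. By Cauchy--Schwarz, for every function $h$ of the state,
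\begin{equation}\label{eq:change}
\Big(\E^\pi\sum_k\delta|h(Z_k)|\Big)^2\le Te^{B^2T}\,\E^p\sum_k\delta|h(Z_k)|^2 .
\end{equation}
Suppose there is no stop. Apply \eqref{eq:change} to $p_1,\dots,p_{\hat\jmath}$, average, and use \eqref{eq:pop} and Assumption~\ref{ass:net}(ii). This gives
\begin{equation}\label{eq:close}
\sup_\pi\E^\pi\sum_k\delta\,\ind_\K(Z_k)\,|(V_{\hat\theta}-V^\circ,F_{\hat\theta}-F^\circ)(Z_k)|\le C(\Delta+1/n).
\end{equation}

Let $\operatorname{gap}(z,a)=\max_{a'}A^\circ(z,a')-A^\circ(z,a)\ge0$. Summing $\zeta^\circ$ along an episode shows that every policy satisfies
\[
J(\pi)=\E\big[g(X_0)+\max_aQ^\circ(Z_0,a)\big]+\E^\pi\sum_k\delta\,(\mathsf m-\operatorname{gap})(Z_k,a_k).
\]
The $\mathsf m$-term is at most $(T\App_\beta(\theta^\circ))^{1/2}$ in absolute value. The action chosen by $\pi_{\hat\theta}$ has $\operatorname{gap}\le2\sqrt K|F_{\hat\theta}-F^\circ|$. Outside $\K$ we use $\operatorname{gap}\le C\sqrt n$ instead. With \eqref{eq:close}, this yields
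\[
J^*_\delta-J(\pi_{\hat\theta})\le C\big(\App_\beta(\theta^\circ)^{1/2}+\Delta+1/n\big).
\]
If there is a stop, the loss is at most $2G$. Now \eqref{eq:avg} and the bound on the probability of a stop prove \eqref{eq:main}.

For the complete trunk, apply Theorem~\ref{thm:mono} to $(V^*,F^*)$ and $(V^\circ,F^\circ)$ with $p=\nu$. The TD error of $Q^*$ has conditional mean zero. So Cauchy--Schwarz bounds the energy of the difference by $C\App_\beta(\theta^\circ)$. Together with \eqref{eq:change} and \eqref{eq:close}, this bounds $\operatorname{dist}(\hat\theta)$ in the same way as the loss.\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:rate} (Rate for Drift Control)}\label{app:rate}

By enlarging $C$, we may assume that $n$ is large. Then \eqref{eq:settings} implies \eqref{eq:hyper}.

\begin{enumerate}
\item \textbf{The continuous-time solution.} Since $\Sigma$ is uncontrolled, the HJB equation
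\[
\max_a\{\Lc^a\mathcal V+r(\cdot,a)\}=0,\qquad\mathcal V(T,\cdot)=g,
\]
is semilinear, with a Hamiltonian that is Lipschitz in $\nabla\mathcal V$. We use the classical fact that it has a solution with $\|\mathcal V\|_{C^{1+\alpha/2,2+\alpha}}\le C(d,T,\alpha,H)$. Indeed, Picard iteration with the $t^{-1/2}$ gradient bound for the fundamental solution gives a solution with bounded gradient. Local $W^{1,2}_p$ estimates make the gradient $\alpha$-H\"older, and the linear Schauder estimate then applies. These linear estimates are in \citet[Chapter~IV]{lsu}.

Put $\mathsf q(z,a)=\Lc^a\mathcal V(z)+r(z,a)\le0$. By It\^o's formula, every control has payoff
\[
\E\mathcal V(0,X_0)+\E\int_0^T\mathsf q(t,X_t,a_t)\,dt .
\]
The function $\mathsf q$ is uniformly $\alpha$-H\"older in $z$. A policy that chooses $\mathsf q(Z_k,a_k)=0$ therefore shows that
\begin{equation}\label{eq:disc}
J^*-J^*_\delta\le C\delta^{\alpha/2}.
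\end{equation}
Let $V^\dagger=\mathcal V-g$, $F^\dagger=\int\mathsf q(\cdot,a)\psi(a)\,\nu(da)$ and $A^\dagger=\langle F^\dagger,\psi\rangle$. The span condition and $\max_a\mathsf q=0$ give
\begin{equation}\label{eq:q}
\mathsf q(z,a)=A^\dagger(z,a)-\max_{a'}A^\dagger(z,a').
\end{equation}

\item \textbf{The approximation error.} Take $\theta^\circ$ from Lemma~\ref{lem:net}(iii), and condition on an initialization for which parts (i) and (iii) of that lemma hold. Consider a transition from $z=(t_k,x)$. It\^o's formula for $V^\circ+g$ gives $\zeta^\circ=\mathcal I+\int_{t_k}^{t_{k+1}}\nabla(V^\circ+g)^\top\sigma\,dW$, where
\[
\mathcal I=\int_{t_k}^{t_{k+1}}\big(\mathsf q(\cdot,a)+\Lc^a(V^\circ-V^\dagger)\big)(t,X_t)\,dt+\delta\max_{a'}A^\circ(Z',a')-\delta A^\circ(z,a).
\]
Let $O$ be the event that the path is outside $\K$ at some time in $[t_k,t_{k+1}]$. By \eqref{eq:q} and Lemma~\ref{lem:net}(iii),
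\[
|\mathcal I|\le C\delta\Big(h^\alpha+\delta^{\alpha/2}+\sup_{t_k\le t\le t_{k+1}}|X_t-x|^\alpha+\ind_{\{k=N-1\}}+n^2\ind_O\Big).
\]
The fourth term accounts for the convention $A^\circ=0$ at time $T$. It follows that
\[
\mathsf m^2\le C\big(h^{2\alpha}+\delta^\alpha+\ind_{\{k=N-1\}}+n^4\Pbb(O\mid z,a)\big),
\qquad
\mathsf v\le C_1\big(1+n^4\Pbb(O\mid z,a)\big),
\]
with $C_1\ge1$. For $\beta=2C_1$ we get $\mathsf v\ind_{\{\mathsf v>\beta\}}\le2C_1n^4\Pbb(O\mid z,a)$. Since $\Pbb(O)\le n^{-6}$ under every policy,
\[
\App_\beta(\theta^\circ)\le C(h^{2\alpha}+\delta^\alpha).
\]

\item \textbf{Synthesis.} Apply Theorem~\ref{thm:main} and average over the initialization, using Lemma~\ref{lem:net}. The excluded initializations contribute at most $C/n$. We obtain
\[
\E\big[(J^*_\delta-J(\pi_{\hat\theta}))^2\big]\le C\Big(\delta^\alpha+h^{2\alpha}+\frac{h^{-D}}n(\log n)^{3d/2+3}\Big).
\]
Now use $h^{-D}/n=h^{2\alpha}$, take square roots and add \eqref{eq:disc}.\qed
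\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{app:lower}

It suffices to prove each term separately. Take $\sigma=I$ and $X_0=0$.

\begin{enumerate}
\item \textbf{The time step.} Let $b=g=0$ and $r=a\,\delta^{\alpha/2}\sin(2\pi t/\delta)$. The H\"older norm of $r$ is bounded by an absolute constant. Every policy has payoff zero, whereas $J^*=(2/\pi)T\delta^{\alpha/2}$.

\item \textbf{A family of drifts.} Let $r=0$, $g(x)=\tanh x_1$ and $h=c_0n^{-1/(D+2\alpha)}$, where $D=d+2$ and $c_0$ is a small constant. Place $I\asymp h^{-D}$ disjoint cells of duration $h^2$ and side $h$ in $[T/2,T]\times[0,1]^d$. Let $\chi_i\ge0$ be a fixed smooth bump, rescaled to cell $i$ and to height $h^\alpha$. For $s\in\{-1,1\}^I$, let the drift be $b_s(z,a)=a\sum_is_i\chi_i(z)\,e_1$. Its H\"older norm is bounded in terms of $d$.

Put $v(t,x)=\E g(x+W_{T-t})$. Then $0<\partial_1v\le1$, and $\partial_1v\ge c$ on the cells. By It\^o's formula, any nonanticipating rule $\pi$ has payoff
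\[
J_s(\pi)=v(0,0)+\sum_is_i\,\E_s^\pi\int_0^Ta_t(\chi_i\partial_1v)(t,X_t)\,dt ,
\]
where $\E_s^\pi$ refers to the drift $b_s$. By Girsanov's theorem and Pinsker's inequality, removing the drift changes the law of the episode by $O(h^\alpha)$ in total variation. The sum of the integrals is $O(h^\alpha)$. Writing $\E_0^\pi$ for the driftless law, we get
\[
J_s(\pi)=v(0,0)+\sum_is_iy_i(\pi)+O(h^{2\alpha}),\qquad y_i(\pi)=\E_0^\pi\int_0^Ta_t(\chi_i\partial_1v)(t,X_t)\,dt .
\]
The numbers $y_i(\pi)$ do not depend on $s$. They satisfy $|y_i(\pi)|\le\bar y_i$, where $\bar y_i=\E\int_0^T(\chi_i\partial_1v)(t,W_t)\,dt\ge ch^{\alpha+D}$. The continuous-time feedback that plays $s_i$ on cell $i$ has $s_iy_i=\bar y_i$ for every $i$. Therefore
\begin{equation}\label{eq:assouad}
J_s^*-J_s(\hat\pi)\ge ch^{\alpha+D}\,\#\{i:s_iy_i(\hat\pi)\le0\}-Ch^{2\alpha}.
\end{equation}

\item \textbf{Testing the signs.} We use Assouad's argument. Let $\Pbb_s$ be the law of all $n$ episodes, and let $s^{(i)}$ be $s$ with its $i$th sign flipped. Even if the learner sees continuous paths, Girsanov's theorem gives
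\[
\frac1I\sum_i\operatorname{KL}(\Pbb_s\,\|\,\Pbb_{s^{(i)}})\le\frac{2nTh^{2\alpha}}I\le Cc_0^{D+2\alpha}.
\]
For small $c_0$, Pinsker's inequality bounds the average total variation distance by $1/2$. Thus, for uniformly random $s$, the expected count in \eqref{eq:assouad} is at least $I/4$. The average loss is at least $ch^\alpha-Ch^{2\alpha}$, which is at least $ch^\alpha/2$ when $c_0$ is small.\qed
\end{enumerate}

\subsection{Proof of Corollary~\ref{cor:general} (General Elliptic Problems)}\label{app:general}

Here constants may depend on $\delta$ and $\A'$. Let $(V^*,F^*)$ be the optimal pair for $\A'$, and fix $\gamma>0$. Choose $V^\dagger,F^\dagger\in C_c^\infty(\R^{1+d})$, zero at time $T$, that are within $\gamma$ of $(V^*,F^*)$ at each grid time, in $L^2$ under uniformly random actions. This is possible because there are finitely many grid times. Every policy has trajectory density at most $|\A'|^N$ relative to uniformly random actions. So the approximation error is at most $C\gamma$ under every policy.

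Take $\theta^\circ$ from Lemma~\ref{lem:net}(iii). The TD error of $Q^*$ has conditional mean zero, so the $\mathsf m$-part of $\App_\beta(\theta^\circ)$ is at most $C\gamma^2+o(1)$, with $C$ independent of $\gamma$. As in Appendix~\ref{app:rate}, we have $\mathsf v\le C_1(1+n^4\Pbb(O\mid z,a))$, where $C_1$ now depends on $\gamma$ but not on $n$. So the $\mathsf v$-part tends to zero for $\beta=2C_1$. The other terms in \eqref{eq:main} tend to zero by Lemma~\ref{lem:net}. Letting $n\to\infty$ and then $\gamma\to0$ proves the first claim.

For the second claim, the law of one diffusion step is weakly continuous in $(x,a)$ \citep[Section~11.1]{sv}. By backward induction, the function $Q^*$ for the full set $\A$ is continuous in $(x,a)$. Suppose that the optimal values for $\A'$ increase pointwise to those for $\A$ at time $t_{k+1}$. By monotone convergence, at time $t_k$ they increase to the supremum of $Q^*(z,\cdot)$ over the dense union. This equals $\max_{a\in\A}Q^*(z,a)$. Backward induction and integration over $X_0$ complete the proof.\qed

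\section{Discussion}

\subsection{Stiffness and Scope}

The stiffness described by \citet{qi} does not affect the number of episodes needed for drift control. Our computation still grows with $1/\delta$, through the length of an episode and the width in \eqref{eq:settings}. However, Theorem~\ref{thm:lower} shows that decreasing $\delta$ below $n^{-2/(2\alpha+d+2)}$ cannot improve the worst-case rate. At that step size, all resources are polynomial in $n$.

Theorems~\ref{thm:mono} and~\ref{thm:main} do not use the diffusion structure beyond their stated hypotheses. They apply to any finite-horizon Markov decision process satisfying those hypotheses. For example, the proof of Lemma~\ref{lem:infl} also covers degenerate uncontrolled noise, provided that differences of drifts have the form $\sigma$ times a bounded vector field.

\subsection{Limitations}

The constant $C_0$ is exponential in $KB^2T$, and the hyperparameters require upper bounds on the problem constants. The guarantee concerns a random iterate. Theorem~\ref{thm:main} applies to any architecture satisfying Assumption~\ref{ass:net}, but we have verified that assumption only for two-layer networks and have not optimized their width. For general dependence on a continuous action, and for controlled volatility, we prove convergence but no optimal rate. Theorem~\ref{thm:div} excludes $\delta$-uniform stability for arbitrary features under controlled volatility. It leaves open whether particular architectures have this property.

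\end{document}
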